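\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\aff}{\mathfrak{aff}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Chaotic Normal Extremals of Left-Invariant\\
Control-Affine Systems Begin with Four States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clelland, Moseley and Wilkens described the extremals of homogeneous
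control-affine systems with quadratic cost in dimensions two and three. We show
that one more dimension is enough for chaos. We construct a left-invariant
system with 4 states and 2 controls whose reduced normal Hamiltonian flow has
positive topological entropy on a compact invariant set. No left-invariant
system with fewer states has this property. With a single control, we find the
same behavior with 5 states, in an elastic problem for curves in the equi-affine
plane. Chaotic examples follow with $n\ge4$ states and $s$ controls whenever
$1\le s<n$ and $(n,s)\ne(4,1)$. For 4 states and 1 control we exclude chaos on
every Lie algebra outside a one-parameter family, for which the question remains
open.
\end{abstract}

\section{Introduction}

In \cite{CMW13}, Clelland, Moseley and Wilkens put quadratic costs on the
point-affine distributions of \cite{CMW09}. They listed the homogeneous examples
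with one control and two or three states, and they studied the extremals of these
examples, explicitly in some cases and numerically in others. Each example has a
canonical framing with constant structure functions, so it is locally a
left-invariant problem on a Lie group.

We take this as our definition. A \emph{homogeneous structure of type $(n,s)$}
consists of an $n$-dimensional Lie group $G$ and linearly independent
left-invariant vector fields $v_0,\dots,v_s$ that generate its Lie algebra $\g$.
Here $1\le s<n$. The associated optimal control problem, with fixed time and
endpoints, is
\begin{gather*}
\dot x=v_0(x)+\sum_{i=1}^s u_i v_i(x),\qquad
\frac12\int\sum_{i=1}^s u_i^2\,dt\to\min.
\end{gather*}

For $X\in\g$, let $h_X$ be the corresponding linear function on $\g^*$. Along a
normal extremal, Pontryagin's maximum principle gives $u_i=h_{v_i}$, and left
translation reduces Hamilton's equations to the system
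\begin{gather}\label{reduced}
\dot h_X=h_{[V,X]}\quad(X\in\g),\qquad V=v_0+\sum_{i=1}^s h_{v_i}v_i,
\end{gather}
on $\g^*$ (see, e.g., \cite{AS04}). We call \eqref{reduced} the \emph{reduced
system}. It preserves the coadjoint orbits and the Hamiltonian
\begin{gather*}
\Ham=h_{v_0}+\frac12\sum_{i=1}^s h_{v_i}^2 .
\end{gather*}
We say that the structure is \emph{chaotic} if the reduced system has positive
topological entropy on some compact invariant set. Only normal extremals are
considered here, and we do not claim that long arcs of them are minimizing.

It is natural to ask how far the program of \cite{CMW13} can be continued before
it meets chaotic examples. Every left-invariant Hamiltonian system on a
3-dimensional group is Liouville integrable \cite{BB19}. For systems without
drift, integrability persists on all Carnot groups of dimension at most five
\cite{KVL17} and for certain families of Engel structures \cite{BM16}. The
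nonintegrable sub-Riemannian example of Montgomery, Shapiro and Stolin
\cite{MSS97} lives on a 6-dimensional group. So do the horseshoes found by Butler
and Gelfreich for left-invariant metrics \cite{BG08} and by Holmes and Marsden
for the heavy top \cite{HM83}. (Two coupled Morse oscillators, a familiar model
of chaos in molecular dynamics, can be written in the form \eqref{reduced} with
$n=4$, but with as many controls as states.) We know of no earlier proof of
chaos for a homogeneous structure, in the above sense, with fewer than six
states.

In this paper we prove that the least number of states of a chaotic homogeneous
structure is exactly four. Our 4-dimensional example has two controls and lives
on a solvable group (Theorem~\ref{thm-four}). We also show that one control is
enough when there are five states: if $k$ is the equi-affine curvature of a plane
curve, $t$ is equi-affine arc length and $c>0$, then the variational problem for
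$\int(k-c)^2\,dt$ is chaotic (Theorem~\ref{thm-five}). Among unimodular groups,
five is the least possible dimension. Together, the examples decide whether chaos
is possible for every type $(n,s)$ other than $(4,1)$
(Theorem~\ref{thm-all}). For type $(4,1)$ our answer is partial: chaos is
impossible outside a one-parameter family of Lie algebras, the same family that
contains the example with two controls (Theorem~\ref{thm-tame}).

\section{Homogeneous cases without chaos}\label{sec-tame}

We call a solution of \eqref{reduced} \emph{recurrent} if it is defined for all
$t\in\R$ and lies in both its $\alpha$-limit set and its $\omega$-limit set. A
structure is \emph{tame} if every recurrent solution is constant or periodic. A
tame structure is not chaotic. Indeed, by Poincar\'e recurrence every compactly
supported ergodic measure of the flow is then carried by one constant or periodic
solution, and the variational principle gives zero entropy \cite{KH95}.

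\begin{Lemma}\label{lem-surface}
A recurrent solution that lies in an embedded coadjoint orbit of dimension at
most two is constant or periodic.
\end{Lemma}

\begin{proof}
Let $\lambda$ be a point of a nonconstant solution in such an orbit
$\mathcal O$. Then $\lambda$ is a regular point of $\Ham|_{\mathcal O}$. Hence a
suitable neighborhood of $\lambda$ in $\g^*$ meets
$\mathcal O\cap\{\Ham=\Ham(\lambda)\}$ only in a short arc of this solution. A
solution that returns to the neighborhood at arbitrarily late times must
therefore be periodic.
\end{proof}

\subsection{At most three states}

A Lie algebra of dimension two or three is either simple or has an abelian ideal
of codimension one. The description of the orbits is standard (compare
\cite{BB19}). We give it in a form that also covers some 4-dimensional algebras.

\medskip
{\bf Case 1.} $\g=\mathfrak s$ or $\g=\mathfrak s\oplus\R$, where $\mathfrak s$
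is simple of dimension three. Each orbit is a point or a component of the smooth
part of a quadric surface, so Lemma~\ref{lem-surface} applies.

\medskip
{\bf Case 2.} $\g=\R D\ltimes\mathfrak a$, where $\mathfrak a$ is abelian and
$\dim\mathfrak a\le3$. Each orbit is either a point or the preimage, under
$\g^*\to\mathfrak a^*$, of a nonconstant trajectory of the linear flow generated
by $(\ad D)^*$. If a trajectory of a linear flow meets one of its limit sets,
then it lies in the sum of the eigenspaces with purely imaginary eigenvalues. In
dimension at most three there is room for only one nonzero frequency, so such a
trajectory is periodic. Hence all orbits are embedded, and
Lemma~\ref{lem-surface} applies.

\subsection{Four states and one control}

A nonsolvable 4-dimensional Lie algebra belongs to Case~1. A solvable one either
belongs to Case~2, or is $\aff(\R)\oplus\aff(\R)$, or is $\aff(\C)$, or contains
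the 3-dimensional Heisenberg algebra $\h$ as an ideal (see \cite{ABDO05}). We
treat the last three possibilities with $s=1$, and we write $u=u_1$. A solution
that annihilates a nonzero ideal lies in a coadjoint orbit of the quotient
algebra, so it is covered by the previous subsection.

\medskip
{\bf Case 3.} $\g=\aff(\R)\oplus\aff(\R)$, with $[D_i,X_i]=X_i$ for $i=1,2$. We
may assume that $h_{X_1}h_{X_2}\ne0$. Let $\alpha_i$ and $\beta_i$ be the
coefficients of $D_i$ in $v_0$ and $v_1$. Then
$\dot h_{X_i}=(\alpha_i+u\beta_i)h_{X_i}$, and so
\begin{gather*}
\frac{d}{dt}\bigl(\beta_2\log|h_{X_1}|-\beta_1\log|h_{X_2}|\bigr)
=\alpha_1\beta_2-\alpha_2\beta_1 .
\end{gather*}
This constant is nonzero because $v_0$ and $v_1$ generate $\g$. Hence the
solution is not recurrent.

\medskip
{\bf Case 4.} $\g=\aff(\C)=\C^2$, with $[(p,q),(p',q')]=(0,pq'-p'q)$. The first
components $\alpha,\beta$ of $v_0,v_1$ are independent over $\R$, and
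$[v_0,v_1]=(0,\kappa)$ with $\kappa\ne0$. Define $\zeta\colon\g^*\to\C$ by
$h_{(0,\kappa q)}=\re(\zeta q)$. Then
\begin{gather*}
\dot\zeta=(\alpha+u\beta)\zeta,\qquad \dot u=\re\zeta .
\end{gather*}
Solutions with $\zeta=0$ are constant. Suppose that a solution with $\zeta\ne0$
is recurrent. Then $\re\beta\ne0$, since otherwise $\log|\zeta|$ would have the
constant derivative $\re\alpha\neq0$. Put $b=\im\beta/\re\beta$. We multiply $t$
by the nonzero number $\im\alpha-b\re\alpha$, which does not affect recurrence,
and we write a suitable real multiple of $\zeta$ as $e^{r+i\theta}$. The
equations become
\begin{gather}\label{affC}
\ddot r=e^r\cos\theta,\qquad \dot\theta=1+b\dot r .
\end{gather}

We claim that $\dot\theta\ge0$ for all $t$. This is clear if $b=0$. If $b\ne0$,
then $\theta-t-br$ is constant, so $\ddot\theta=-e^{-t/b}U'(\theta)$ for some
function $U\colon\R\to\R$. The quantity
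\begin{gather*}
L_1=\tfrac12e^{t/b}\dot\theta^2+U(\theta)\qquad\text{satisfies}\qquad
\dot L_1=\frac1{2b}e^{t/b}\dot\theta^2 .
\end{gather*}
By recurrence, $r$ is bounded along sequences $t\to\pm\infty$, and
$\theta\to\pm\infty$ along these sequences. Thus, if $\dot\theta$ is negative
somewhere, it is negative on a bounded interval $(t_-,t_+)$ with
$\dot\theta(t_\pm)=0$. Moreover, there are times $t'>t_+$ and $t''<t_-$ with
$\theta(t')=\theta(t_-)$ and $\theta(t'')=\theta(t_+)$. It follows that
$L_1(t')\ge L_1(t_-)$ and $L_1(t'')\ge L_1(t_+)$. The first inequality is
impossible if $b<0$, and the second is impossible if $b>0$. This proves the
claim.

Now consider
\begin{gather*}
L_2=e^{-r}\bigl(\dot r+\tfrac b2\dot r^2\bigr)-\sin\theta ,
\end{gather*}
which is a smooth function on $\{\zeta\ne0\}\subset\g^*$. By \eqref{affC} and the
claim,
\begin{gather*}
\dot L_2=-\tfrac12e^{-r}\dot r^2\bigl(1+\dot\theta\bigr)\le0 .
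\end{gather*}
Recurrence forces $L_2$ to be constant, so $\dot r\equiv0$. But then
$\cos\theta\equiv0$ and $\dot\theta\equiv1$, a contradiction.

\medskip
{\bf Case 5.} $\g=\R D\ltimes\h$. Let $Z$ span the center of $\h$, let $\bar D$
be the map induced by $\ad D$ on $\h/\R Z$, and let $\tau$ be the trace of
$\bar D$. Then $[D,Z]=\tau Z$, and we may assume that $h_Z\ne0$.

If $\tau=0$, then $Z$ is central. Each coadjoint orbit lies in a level set of
$h_Z$, so its dimension, being even, is at most two. Where $h_Z\ne0$, the orbits
of the Heisenberg subgroup are already 2-dimensional: they are graphs over the
planes $h_Z=\text{const}$ in $\h^*$. Hence they are the coadjoint orbits, and
Lemma~\ref{lem-surface} applies.

Suppose next that $\tau\ne0$ and that $\bar D$ has real eigenvalues. If
$v_1\in\h$, then $v_0\notin\h$, and $\log|h_Z|$ has a nonzero constant
derivative. Otherwise we may take $D=v_1$ and write $v_0=cD+X$ with $X\in\h$.
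Because $v_0$ and $v_1$ generate $\g$, the class of $X$ in $\h/\R Z$ is neither
zero nor an eigenvector of $\bar D$. At least one eigenvalue $\mu$ of $\bar D$
differs from $\tau$, so there is $Y\in\h\setminus\R Z$ with $[D,Y]=\mu Y$. Then
$[X,Y]=\kappa Z$ with $\kappa\ne0$, and
\begin{gather*}
\frac{d}{dt}\bigl(h_Y|h_Z|^{-\mu/\tau}\bigr)=\kappa\,h_Z|h_Z|^{-\mu/\tau}\ne0 .
\end{gather*}
In both situations the solution is not recurrent.

There remains the possibility that $\tau\ne0$ and the eigenvalues are not real.
After scaling $D$ they are $a\pm i$ with $a>0$, and $\g$ has a basis whose
nonzero brackets are
\begin{gather}\label{ga}
[D,X]=aX+Y,\qquad [D,Y]=-X+aY,\qquad [D,Z]=2aZ,\qquad [X,Y]=\eps Z .
\end{gather}
Here $\eps\ne0$ can be changed at will by scaling $Z$. We denote this algebra
by~$\g_a$.

The unimodular 4-dimensional algebras all belong to Case~1, Case~2, or Case~5
with $\tau=0$, and in these cases the number of controls played no role. We have
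proved the following.

\begin{Theorem}\label{thm-tame}
A homogeneous structure of type $(n,s)$ is tame, and hence not chaotic, under
any one of these assumptions:
\begin{enumerate}\itemsep=0pt
\item[\rm(1)] $n\le3$;
\item[\rm(2)] $n=4$ and $\g$ is unimodular;
\item[\rm(3)] $(n,s)=(4,1)$ and $\g$ is not isomorphic to $\g_a$ for any $a>0$.
\end{enumerate}
\end{Theorem}

\section{Chaotic extremals for homogeneous metrics}

\subsection{Four states and two controls}\label{sec-four}

Fix an integer $N\ge2$ and a number $0<a\le1/(25N)$. In the algebra \eqref{ga},
with $\eps>0$, let
\begin{gather}\label{ex-four}
v_0=X-\tfrac32Z,\qquad v_1=D,\qquad v_2=Z .
\end{gather}
These elements are independent and generate $\g_a$. In coordinates on
$G\cong\R^4$, the control system is
\begin{gather*}
\dot x_1=u_1,\qquad \dot x_2=e^{ax_1}\cos x_1,\qquad \dot x_3=e^{ax_1}\sin x_1,\\
\dot x_4=\eps x_2e^{ax_1}\sin x_1+e^{2ax_1}\bigl(u_2-\tfrac32\bigr).
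\end{gather*}
With $u=u_1=h_D$, the reduced system is
\begin{alignat*}{2}
\dot h_X&=u(ah_X+h_Y),\qquad& \dot h_Y&=u(-h_X+ah_Y)+\eps h_Z,\\
\dot h_Z&=2auh_Z,& \dot u&=-(ah_X+h_Y)-2a\bigl(h_Z-\tfrac32\bigr)h_Z .
\end{alignat*}

Let $\rr(x)=(\cos x,\sin x)$. On the half-space $h_Z>0$ we introduce coordinates
$(x,u,w)\in\R\times\R\times\R^2$ by
\begin{gather*}
h_Z=e^{2ax},\qquad h_X=e^{ax}\,w\cdot\rr(x),\qquad h_Y=e^{ax}\,w\cdot\rr'(x).
\end{gather*}
Then $\Ham=\frac12u^2-\Psi(x,w)$, where
\begin{gather*}
\Psi(x,w)=e^{ax}\bigl(f(x)-w\cdot\rr(x)\bigr),\qquad
f(x)=\tfrac32e^{ax}-\tfrac12e^{3ax},
\end{gather*}
and the reduced system becomes
\begin{gather}\label{slowfast}
\dot x=u,\qquad \dot u=\Psi_x(x,w),\qquad \dot w=\eps e^{ax}\rr'(x).
\end{gather}
We work on the level set $\Sigma=\{\Ham=0\}$ in this half-space. It does not
depend on $\eps$, and it is a smooth 3-manifold because $\Psi_w\ne0$.

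First consider \eqref{slowfast} with $\eps=0$, so that $w$ is constant. The
equilibria in $\Sigma$ are given by $u=\Psi=\Psi_x=0$. They form the curve
\begin{gather*}
p(\sigma)=\bigl(\sigma,0,\Gamma(\sigma)\bigr),\qquad\text{where}\quad
\Gamma=f\rr+f'\rr' .
\end{gather*}
Thus $\Gamma$ is the plane curve with support function $f$. With $g=f+f''$ we
have
\begin{gather}\label{Gamma}
\Gamma'=g\,\rr',\qquad \bigl(|\Gamma|^2\bigr)'=2f'g,\qquad
\Psi_{xx}\bigl(\sigma,\Gamma(\sigma)\bigr)=e^{a\sigma}g(\sigma).
\end{gather}
Put $\sigma_*=(\log2)/(2a)$. Our bound on $a$ gives $\sigma_*>(2N+1)\pi$. For
$\sigma\le\sigma_*$ we have $f(\sigma)>0$ and
\begin{gather*}
g(\sigma)=\tfrac12e^{a\sigma}\bigl(3(1+a^2)-(1+9a^2)e^{2a\sigma}\bigr)
\ge\tfrac12e^{a\sigma}\bigl(1-15a^2\bigr)>0,
\end{gather*}
while $f'(\sigma)$ has the sign of $-\sigma$. In this range the equilibria are
saddles in the $(x,u)$-plane. The curve $\Gamma$ spirals outward until
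$\sigma=0$ and then spirals back inward, so it has to cross itself.

\begin{Lemma}\label{lem-spiral}
For $j=1,\dots,N$ there are numbers $\sigma_j^-<0<\sigma_j^+<\sigma_*$, with
$\sigma_1^+,\dots,\sigma_N^+$ distinct, such that
\begin{enumerate}\itemsep=0pt
\item[\rm(1)] $\Gamma(\sigma_j^-)$ and $\Gamma(\sigma_j^+)$ are the same point
$w_j$;
\item[\rm(2)] $\sin(\sigma_j^+-\sigma_j^-)>0$;
\item[\rm(3)] $\Psi(x,w_j)>0$ for $\sigma_j^-<x<\sigma_j^+$.
\end{enumerate}
\end{Lemma}

\begin{proof}
By \eqref{Gamma}, $|\Gamma|$ increases strictly from $0$ to $1$ on $(-\infty,0]$,
and it is positive and strictly decreasing on $[0,\sigma_*]$. So each
$\sigma^+\in[0,\sigma_*]$ determines a unique $\sigma^-\le0$ with
$|\Gamma(\sigma^-)|=|\Gamma(\sigma^+)|$, and $\sigma^-$ depends continuously on
$\sigma^+$. A polar angle for $\Gamma(\sigma)$ is $\sigma+\alpha(\sigma)$, where
$\alpha=\arctan(f'/f)$. The polar angles of the two points therefore differ by
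\begin{gather*}
\Delta=\sigma^+-\sigma^--\beta,\qquad \beta=\alpha(\sigma^-)-\alpha(\sigma^+),
\end{gather*}
and $0<\beta<\pi$ when $\sigma^+>0$. We have $\Delta=0$ at $\sigma^+=0$ and
$\Delta>2\pi N$ at $\sigma^+=\sigma_*$. Choose $\sigma_j^\pm$ so that
$\Delta=2\pi j$. This gives (1), and it gives (2) because
$\sigma_j^+-\sigma_j^-=2\pi j+\beta$.

For (3), let $\phi(x)=f(x)-w_j\cdot\rr(x)$. Then $\phi''+\phi=g$, and
$\phi=\phi'=0$ at $\sigma_j^\pm$. For either choice of sign,
\begin{gather*}
\phi(x)=\int_{\sigma_j^\pm}^{x}\sin(x-y)\,g(y)\,dy .
\end{gather*}
Hence $\phi>0$ at the points of $(\sigma_j^-,\sigma_j^+)$ that are within $\pi$
of an endpoint. The two points $y^\pm=\sigma_j^\pm+\alpha(\sigma_j^\pm)$ are
among these. They are polar angles of $w_j$, so $f(y^\pm)>|w_j|$. Since $f$ has
no local minimum, $f>|w_j|$ on all of $[y^-,y^+]$, and $\phi>0$ there as well.
\end{proof}

The lemma shows that the system with $\eps=0$ has $N$ heteroclinic orbits
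\begin{gather}\label{hetero}
w=w_j,\qquad u=-\sqrt{2\Psi(x,w_j)},\qquad \sigma_j^-<x<\sigma_j^+,
\end{gather}
which run from $p(\sigma_j^+)$ to $p(\sigma_j^-)$. For small $\eps>0$, a solution
near the curve of saddles drifts slowly toward larger $\sigma$. After passing
$p(0)$, it can return to the region $\sigma<0$ along any one of the orbits
\eqref{hetero}, and then it drifts past $p(0)$ again. The next lemma says that
these choices can be made in any order. It is proved in Appendix~\ref{app}.

\begin{Lemma}\label{lem-shift}
For all sufficiently small $\eps>0$, the flow of \eqref{slowfast} on $\Sigma$ has
a compact invariant set on which it is the suspension, with a continuous positive
return time, of a homeomorphism that has the full shift on $N$ symbols as a
factor.
\end{Lemma}

This homeomorphism has entropy at least $\log N$. By the variational principle
and Abramov's formula \cite{Ab59}, the entropy of the flow is at least $\log N$
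divided by the largest return time. So the structure \eqref{ex-four} is chaotic.

\subsection{Five states and one control}\label{sec-five}

Identify $G=SL(2,\R)\ltimes\R^2$ with the set of triples $(\gamma,T_1,T_2)$ of
vectors in $\R^2$ with $\det(T_1,T_2)=1$. For a constant $c>0$, consider the
problem
\begin{gather}\label{ex-five}
\dot\gamma=T_1,\qquad \dot T_1=T_2,\qquad \dot T_2=-(c-u)T_1,\qquad
\frac12\int u^2\,dt\to\min .
\end{gather}
These are the Frenet equations of a plane curve with equi-affine arc length $t$
and equi-affine curvature $k=c-u$. The drift trajectories are ellipses. (For
other curvature functionals of such curves, see \cite{Ve09}.) The slope of $T_1$
has Schwarzian derivative $2k$. Thus, if $\gamma$ is forgotten, \eqref{ex-five}
is locally an instance of Case~2.2 of \cite{CMW13}.

The substitution
$(t,\gamma,T_1,T_2)\mapsto(\mu^2t,\mu^3\gamma,\mu T_1,\mu^{-1}T_2)$ multiplies
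$c$ and $u$ by $\mu^{-4}$ and the cost by a constant. We may therefore take
$c=5$. The Lie algebra has a basis with nonzero brackets
\begin{gather*}
[E_0,E_\pm]=\pm2E_\pm,\qquad [E_+,E_-]=E_0,\\
[E_0,P_1]=P_1,\qquad [E_0,P_2]=-P_2,\qquad [E_+,P_2]=P_1,\qquad [E_-,P_1]=P_2,
\end{gather*}
in which $v_0=E_-+P_1-5E_+$ and $v_1=E_+$. These two elements generate $\g$,
since $[v_1,v_0]=E_0$ and the three terms of $v_0$ have different weights for
$\ad E_0$.

Write $y=h_{P_1}$ and $h_-=h_{E_-}$. The reduced system gives $h_{E_0}=-\dot u$,
$h_{P_2}=\dot y$, and
\begin{gather*}
\ddot u=-2h_-+y-2ku,\qquad \dot h_-=-\dot y+k\dot u,\qquad \ddot y=-ky .
\end{gather*}
Differentiation shows that
\begin{gather*}
C=u\dot y^2-\dot u\,y\dot y-h_-y^2
\end{gather*}
is a first integral. We restrict to the level set on which
$\Ham=h_-+y-5u+\frac12u^2$ equals $-16$. There the system becomes
\begin{gather}\label{five-ode}
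\ddot u=(u-4)(3u-8)+3y,\qquad \ddot y=(u-5)y .
\end{gather}
Put $K=\frac12u^3-5u^2+16u-\frac14\dot u^2$. Then
\begin{gather}\label{KC}
\dot K=-\tfrac32y\dot u,\qquad
uC=\bigl(u\dot y-\tfrac12\dot uy\bigr)^2+(K+uy)y^2 .
\end{gather}
In the invariant plane $y=\dot y=0$, the saddle $(u,\dot u)=(4,0)$ has the
homoclinic solution
\begin{gather}\label{loop}
u=4-2\sech^2t=2\bigl(1+\tanh^2t\bigr),
\end{gather}
along which $K=16$.

We now follow the approach that Holmes and Marsden used for the heavy top
\cite{HM83}, and reduce to a periodically forced planar system. For $(u,\dot u)$
near the closure of the loop \eqref{loop}, both $u$ and $K$ are positive. Set
$y=\eps\hat y$ with $\eps$ small. By \eqref{KC}, the part of the level set
$C=\eps^2$ near $y=\dot y=0$ is parametrized by $(u,\dot u)$ and an angle
$\theta$, where
\begin{gather*}
\hat y\sqrt{K+\eps u\hat y}=\sqrt u\,\sin\theta,\qquad
u\dot{\hat y}-\tfrac12\dot u\hat y=\sqrt u\,\cos\theta .
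\end{gather*}
This parametrization and the rescaled system \eqref{five-ode} are both smooth at
$\eps=0$. At $\eps=0$ the function $K$ is constant along solutions, and
\begin{gather*}
\frac{\hat y}{\sqrt u}=\frac{\sin\theta}{\sqrt K},\qquad
\frac{d}{dt}\Bigl(\frac{\hat y}{\sqrt u}\Bigr)=\frac{\cos\theta}{u}.
\end{gather*}
Hence $\dot\theta=\sqrt K/u+O(\eps)$, which is positive. With $\theta$ as the
independent variable, $z=(u,\dot u)$ satisfies a smooth system
\begin{gather}\label{planar}
\frac{dz}{d\theta}=W(z,\theta,\eps)
\end{gather}
that is $2\pi$-periodic in $\theta$ and autonomous when $\eps=0$.

We use Melnikov's theorem in the following form \cite{Pa84}. Suppose that the
planar system \eqref{planar} with $\eps=0$ has a first integral $K$ and an orbit
$z_0(\theta)$, homoclinic to a hyperbolic saddle, along which $dK\ne0$. (Then
$dK(z_0(\theta))$ is the bounded solution of the adjoint variational equation.)
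If the function
\begin{gather*}
M(\theta_0)=\int_{-\infty}^\infty
dK\bigl(\partial_\eps W(z_0(\theta),\theta+\theta_0,0)\bigr)\,d\theta
\end{gather*}
has a simple zero, then for small $\eps\ne0$ the period map has a hyperbolic
fixed point with a transverse homoclinic point.

In our case, \eqref{KC} gives $M=-\frac32\int\hat y\,\dot u\,dt$. Along
\eqref{loop} we have $\dot\theta=4/u$, and therefore
\begin{gather*}
\theta=\theta_0+t+\arctan(\tanh t),\qquad
\hat y=\frac{\sqrt2}{4}\im\bigl(e^{i(\theta_0+t)}(1+i\tanh t)\bigr).
\end{gather*}
Let $S=\sech^2t$ and $J=\int Se^{it}\,dt=\pi/\sinh(\pi/2)$. From
$\dot S=-2S\tanh t$ and $\ddot S=6S\tanh^2t-2S$, integration by parts gives
\begin{gather*}
\int S\,e^{it}\tanh t\,dt=\frac{iJ}{2},\qquad
\int S\,e^{it}\tanh^2t\,dt=\frac J6 .
\end{gather*}
Since $\dot u=4S\tanh t$, we obtain
\begin{gather*}
M(\theta_0)=-\frac{3\sqrt2}{2}\im\Bigl(e^{i\theta_0}\,\frac{2iJ}{3}\Bigr)
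=-\frac{\sqrt2\,\pi}{\sinh(\pi/2)}\cos\theta_0 .
\end{gather*}
The zeros of $M$ are simple, so the period map has a transverse homoclinic point.
By the Smale--Birkhoff theorem \cite{KH95}, an iterate of this map has a
horseshoe, and the structure \eqref{ex-five} is chaotic.

\subsection{More states and controls}

To obtain type $(4,3)$, add the control field $v_3=\eps Y$ to \eqref{ex-four}.
This adds $\frac12\eps^2h_Y^2$ to $\Ham$ and changes \eqref{slowfast} by
$O(\eps^2)$. Over any compact part of $\Sigma$, the new zero level of $\Ham$ is a
smooth graph of size $O(\eps^2)$. Projecting it to $\Sigma$ gives a vector field
that differs from \eqref{slowfast} by $O(\eps^2)$. The proof in
Appendix~\ref{app} allows such an error, so Lemma~\ref{lem-shift} remains true.

The other types come from direct sums $\g\oplus\mathfrak n$. Suppose that the
projection to $\g$ takes the drift and the first $s$ control fields to those of a
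chaotic structure, and takes any further control fields to zero. Then the reduced
system of that structure is the restriction of the new one to the invariant
subspace $\g^*$, so the new structure is chaotic too. We use this in three ways.
\begin{itemize}\itemsep=0pt
\item On $\g_a\oplus\R$, take $(v_0,1)$, $(v_1,0)$, $(v_2,0)$, with $v_i$ as in
\eqref{ex-four}. Their iterated brackets span $\h\oplus0$, which contains
$(v_0,0)$, so they generate the sum. This gives type $(5,2)$.
\item For $n\ge6$, let $\g$ be the algebra of Section~\ref{sec-five}. Let
$\mathfrak n$ be a nilpotent algebra of dimension $n-5$ generated by two elements
$A$, $B$ (abelian if $n\le7$, filiform otherwise). The subalgebra generated by
$(v_0,A)$ and $(v_1,B)$ projects onto both summands. Since $[\g,\g]=\g$, its
lower central series reaches $\g\oplus0$, so it is the whole sum. This gives type
$(n,1)$.
\item Taking $\mathfrak n=\R$, spanned by a new control field, leads from type
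$(n,s)$ to type $(n+1,s+1)$.
\end{itemize}
By the last step, the types $(4,3)$, $(4,2)$, $(5,2)$, and $(n,1)$ with $n\ge5$
lead to every type with at least four states other than $(4,1)$.

\medskip
We collect the results of this section in three theorems. The third also uses
Theorem~\ref{thm-tame}.

\begin{Theorem}\label{thm-four}
Let $N\ge2$ and $0<a\le1/(25N)$. For all sufficiently small $\eps>0$, the
homogeneous structure of type $(4,2)$ given by \eqref{ga} and \eqref{ex-four} is
chaotic. On a compact invariant subset of $\{\Ham=0\}$, its reduced flow is the
suspension of a homeomorphism that has the full shift on $N$ symbols as a factor.
\end{Theorem}

\begin{Theorem}\label{thm-five}
For every $c>0$, the homogeneous structure \eqref{ex-five} of type $(5,1)$ is
chaotic. On an invariant $3$-dimensional submanifold, its reduced flow has a
hyperbolic periodic orbit with a transverse homoclinic orbit.
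\end{Theorem}

\begin{Theorem}\label{thm-all}
Let $1\le s<n$ and $(n,s)\ne(4,1)$. There is a chaotic homogeneous structure of
type $(n,s)$ if and only if $n\ge4$. The least dimension of a Lie group that
carries a chaotic homogeneous structure is four, and the least dimension of a
unimodular one is five.
\end{Theorem}

\section{Conclusion}

The range of dimensions studied in \cite{CMW13} is exactly the range in which
left invariance alone excludes chaos in the reduced system. With four states and
two controls, a single homogeneous structure can have bounded extremal controls
that follow any prescribed sequence of symbols. With one control, chaos appears
once two states are appended to one of the examples in \cite{CMW13}.

We have not decided whether the least number of states for chaos with one control
is four or five. By Theorem~\ref{thm-tame}, this depends only on the algebras
$\g_a$. Our construction does not settle the question. If $v_2$ is removed from
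\eqref{ex-four}, then on every level set of $\Ham$ the support function $f$ is
replaced by a linear combination of $e^{ax}$ and $e^{-ax}$. Such a function has
no positive local maximum, and Lemma~\ref{lem-spiral} depends on having one.

\appendix
\section{Symbolic dynamics for four states}\label{app}

Here we prove Lemma~\ref{lem-shift}. That a slow curve with several fast return
paths produces symbolic dynamics is a known principle; see \cite{GKMOR99} for a
treatment by the Conley index. We give a direct argument in the style of the
topological horseshoes of \cite{KY01} and the stretching of paths in \cite{PZ04}.
Let $\varphi^\eps_t$ be the flow of \eqref{slowfast} on $\Sigma$. The argument
takes place in a fixed compact part of $\Sigma$, and we allow a smooth term of
size $O(\eps^2)$ to be added to the vector field there.

\subsection{Coordinates near the saddles}

Fix $\sigma_0<\min_j\sigma_j^-$, and let $I=[\sigma_0,\sigma_*]$. The equations
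$\Psi(\sigma,w)=m$ and $\Psi_x(\sigma,w)=0$ have the unique solution
\begin{gather*}
w(\sigma,m)=\Gamma(\sigma)-me^{-a\sigma}\bigl(\rr(\sigma)-a\rr'(\sigma)\bigr).
\end{gather*}
At $m=0$, the vectors $\partial_\sigma w=g\rr'$ and $\partial_mw$ are
independent. Hence $(x,u,\sigma,m)\mapsto(x,u,w(\sigma,m))$ is a local
diffeomorphism along the arc $\{x=\sigma\in I,\ u=m=0\}$. It is injective on this
arc, so it defines coordinates on a neighborhood of $p(I)$. In this neighborhood,
$\sigma$ and $m$ are locally functions of $w$ alone: they are the position and
the value of the local minimum of $\Psi(\cdot,w)$ near $x$.

By \eqref{Gamma} this minimum is nondegenerate. So we can write
$\Psi=m+\frac12q^2$, where $q=q(x,\sigma,m)$ is smooth and $\ell=q_x$ is
positive. Put
\begin{gather*}
\xi=u+q,\qquad \eta=u-q .
\end{gather*}
Then $\Sigma$ is given by
\begin{gather}\label{xieta}
\xi\eta=2m,
\end{gather}
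and $(\sigma,\xi,\eta)$ are coordinates on $\Sigma$ near $p(I)$. We use these
coordinates from now on. Since $\dot u=\ell q$ and $\dot q=\ell u$ when $\eps=0$,
we have
\begin{gather}\label{normal}
\dot\sigma=\eps b+O(\eps^2),\qquad \dot\xi=\ell\xi+O(\eps),\qquad
\dot\eta=-\ell\eta+O(\eps),
\end{gather}
where $b$ is a smooth function independent of $\eps$. Comparing
$\dot w=\eps e^{ax}\rr'$ with $\partial_\sigma w=g\rr'$ shows that
$b=e^{a\sigma}/g(\sigma)>0$ on $p(I)$.

Define two boxes and a square by
\begin{gather*}
\B=I\times[-\delta,\delta]^2,\qquad \B^-=\B\cap\{\sigma\le0\},\qquad
R=\B\cap\{\sigma=0\}.
\end{gather*}
Fix $\delta>0$ so small that $b$ and $\ell$ are positive on $\B$, and that $R$ is
disjoint from the closures of the orbits \eqref{hetero}. This is possible because
these closures are compact and do not contain $p(0)$.

\subsection{The fast returns}

Let $A(\sigma)=(\sigma,-\delta,0)$. At this point $m=0$, so $w=\Gamma(\sigma)$.
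Since $u<0$ on the $j$th orbit \eqref{hetero}, equations \eqref{normal} with
$\eps=0$ show that this orbit leaves $p(\sigma_j^+)$ along the negative
$\xi$-axis, passing through $A(\sigma_j^+)$, and approaches $p(\sigma_j^-)$ along
the negative $\eta$-axis. Choose $t_j>0$ so that
$\varphi^0_{t_j}(A(\sigma_j^+))$ lies in the interior of $\B^-$ and has
$\sigma=\sigma_j^-$, $\xi=0$ and $\eta<0$.

The flow $\varphi^0$ preserves $w$, and $dm=\Psi_w(\sigma,w)\cdot dw$. Therefore
\begin{gather*}
\frac{d}{d\sigma}\Big|_{\sigma=\sigma_j^+}m\bigl(\varphi^0_{t_j}(A(\sigma))\bigr)
=\Psi_w(\sigma_j^-,w_j)\cdot\Gamma'(\sigma_j^+)
=e^{a\sigma_j^-}g(\sigma_j^+)\sin(\sigma_j^+-\sigma_j^-),
\end{gather*}
which is nonzero by Lemma~\ref{lem-spiral}. By \eqref{xieta}, the
$\xi$-coordinate of $\varphi^0_{t_j}(A(\sigma))$ changes sign at
$\sigma=\sigma_j^+$.

Now choose short, disjoint, closed intervals $I_j\subset(0,\sigma_*)$ centered at
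$\sigma_j^+$, and after that a small number $0<\rho<\delta$. Let
\begin{gather*}
S_j=\{\sigma\in I_j,\ \xi=-\delta,\ |\eta|\le\rho\}.
\end{gather*}
By the \emph{ends} of $S_j$ we mean its two edges with $\sigma\in\partial I_j$.
By continuity, we can make these choices so that the following statements hold
for $\eps=0$, and hence for all small $\eps>0$.
\begin{enumerate}\itemsep=0pt
\item[(a)] The set $\varphi^\eps_t(S_j)$ misses $R$ for $0\le t\le t_j$, and
$\varphi^\eps_{t_j}(S_j)$ lies in a fixed compact subset of the interior of
$\B^-$.
\item[(b)] The map $\varphi^\eps_{t_j}$ takes one end of $S_j$ into
$\{\xi>\rho\}$ and the other into $\{\xi<-\rho\}$.
\end{enumerate}

\subsection{The slow passages}

Let $\eps>0$ be small. By \eqref{normal}, in $\B$ the rate $\dot\sigma$ lies
between two positive multiples of $\eps$. Where $|\xi|\ge\rho$ the quantity
$|\xi|$ increases, and where $|\eta|\ge\rho$ the quantity $|\eta|$ decreases,
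both at rates bounded below by a positive constant independent of $\eps$.

For each of the boxes $\B$ and $\B^-$, call the faces $\xi=\pm\delta$ the
\emph{sides}, and call the face on which $\sigma$ is largest the \emph{front}.
The front of $\B^-$ is $R$. The vector field points strictly outward across the
sides and the front, and strictly inward across the other faces. Every solution
that starts in the box thus stays there until it first meets a side or the front.
This happens within time $O(1/\eps)$, and the solution then leaves immediately.
It follows that the exit time and the exit point are continuous functions on the
box. The rates above have two further consequences for small $\eps$.
\begin{enumerate}\itemsep=0pt
\item[(c)] If a solution starts in $R$ and exits $\B$ with $\xi=-\delta$ and
$\sigma\in I_j$, then its exit point lies in $S_j$. Indeed, the passage takes a
time of order $1/\eps$, while $|\eta|$ falls below $\rho$ in bounded time and
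stays there.
\item[(d)] The images under $\varphi^\eps_{t_j}$ of the two ends of $S_j$ exit
$\B^-$ through opposite sides. Indeed, by (b) they reach $|\xi|=\delta$ in
bounded time, without a change in the sign of $\xi$. Meanwhile $\sigma$ changes
by $O(\eps)$, so by (a) it stays negative.
\end{enumerate}

\subsection{The return map}

Let $R_j$ be the set of $z\in R$ with the following two properties: the exit
point $z'$ of $z$ from $\B$ lies in $S_j$, and the exit point of
$\varphi^\eps_{t_j}(z')$ from $\B^-$ lies in $R$. Denote this last point by
$\Pi(z)$. The sets $R_1,\dots,R_N$ are compact and disjoint. On their union,
$\Pi$ and the time taken to reach $\Pi(z)$ are continuous. By (a), and because
$\dot\sigma>0$ in $\B$, the point $\Pi(z)$ is the first return of $z$ to $R$. In
particular, $\Pi$ is injective.

Call a path in $R$ a \emph{crossing} if it joins the two edges $\xi=\pm\delta$.

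\begin{Lemma}\label{lem-cross}
For each $j$, every crossing has a subpath in $R_j$ whose image under $\Pi$ is a
crossing.
\end{Lemma}

\begin{proof}
Apply the exit map of $\B$ to the crossing. This map fixes its two endpoints, so
we obtain a path in the union of the sides and the front that starts on the side
$\xi=-\delta$ at $\sigma=0$ and ends on the opposite side. The sides are
disjoint, so this path must reach the front $\sigma=\sigma_*$, and until it first
does so it stays in the side $\xi=-\delta$. By (c), it has a subpath in $S_j$
that joins the two ends of $S_j$.

Apply $\varphi^\eps_{t_j}$ and then the exit map of $\B^-$ to this subpath. By
(d), the result is a path in the union of the sides and the front of $\B^-$ that
joins the two sides. Take a subpath that joins the two sides and has
$|\xi|<\delta$ except at its endpoints. It lies in the front $R$, so it is a
crossing. The corresponding part of the original path lies in $R_j$.
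\end{proof}

Let $\Lambda$ be the set of points that have a full two-sided $\Pi$-orbit in
$R_1\cup\dots\cup R_N$. It is compact, and $\Pi$ restricts to a homeomorphism of
$\Lambda$. Recording which $R_j$ contains each point of an orbit defines a
continuous map $\Lambda\to\{1,\dots,N\}^{\mathbb Z}$ that intertwines $\Pi$ with
the shift. Repeated use of Lemma~\ref{lem-cross} shows that every finite word is
realized by a finite $\Pi$-orbit. By compactness, every two-sided sequence is
realized by a point of $\Lambda$.

Finally, since $\Pi$ is a first return map with a continuous return time, the
solutions through $\Lambda$ form a compact invariant set on which the flow is the
suspension of $\Pi|_\Lambda$. This proves Lemma~\ref{lem-shift}.

\end{document}
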